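\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\M}{\mathcal M}
\newcommand{\tO}{\widetilde O}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Bandit Linear Control under General Noise Laws:\\
A Covariance Barrier and Lossless Policy Switching}
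\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit linear control, a learner steers a known linear system against adversarial convex costs and observes only the cost it pays. Existing $\sqrt T$ regret bounds need strongly convex and smooth costs. We ask when random disturbances can replace this curvature. The usual covariance condition is not enough: we give a system with i.i.d.\ centered isotropic noise on which every controller has regret $\widetilde\Omega(T^{2/3})$.

What helps is overlap between the noise law and its translates. Over known laws that are within total variation $1-\kappa$ of every translate of length at most $\sigma$, the minimax regret is $\widetilde\Theta(\min\{T^{2/3},\sqrt{T/(\kappa\sigma)}\})$. In particular, every known bounded law with a nonzero absolutely continuous part permits $\tO(\sqrt T)$ regret. The controller rewrites each change of policy as a shift of one disturbance, and accepts it by a rule under which opposite switches cancel exactly.

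We also determine the minimax regret, for every bounded noise law, when an adversary adds a hidden offset whose amplitude is logarithmically larger. The rate is given by a second-difference modulus of the law. It is $T^{3/5}$ for bounded densities and $T^{2/3}$ for laws with atoms, and no law gives $\sqrt T$.
\end{abstract}

\section{Introduction}

Bandit linear control concerns the recursion
\begin{equation}\label{eq:lds}
        x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\end{equation}
with known matrices $A$ and $B$. In round $t$ the learner sees $x_t$, chooses $u_t$, and observes the single number $c_t(x_t,u_t)$, where $c_t$ is an adversarially chosen convex cost. Regret is measured against the best stable feedback policy.

Cassel and Koren~\cite{ck} introduced the problem for bounded independent disturbances with nondegenerate second moment. They proved $\tO(\sqrt T)$ regret for strongly convex smooth costs, $\tO(T^{2/3})$ for smooth convex costs, and $\tO(T^{3/4})$ for Lipschitz convex costs. Mini-batching~\cite{adt} a square-root bandit algorithm~\cite{bel} improves the last rate to $\tO(T^{2/3})$. None of the bounds without strong convexity uses the randomness of $w_t$. This leaves open the optimal rate for general convex costs, and whether noise affects it.

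The difficulty is that exploration requires changing the policy, and the state lags behind each change. A nonsmooth cost can charge for this lag at first order, as a switching cost would. To see how noise can help, take $x_{t+1}=u_t+w_t$ and the constant policies $u\equiv\theta$. Then
\begin{equation}\label{eq:toy}
        \theta+w=\theta'+(w+b),\qquad b=\theta-\theta'.
\end{equation}
The state produced by the old policy is exactly the state that the new policy would have produced under the disturbance $w+b$. The same holds for \eqref{eq:lds}, provided that the controller passes the tracking residual $b$ through the new policy's own disturbance response. After this correction, a switch only changes the law of one disturbance.

This change of law can be cancelled. When the law is known, we accept a proposed switch $M\to M'$ with a probability that depends on the observed disturbance. Write $L(M,M')$ for the expected cost of the following few rounds, and $f(M)$ for their expected cost under the fixed policy $M$. We obtain
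\begin{equation}\label{eq:lossless-intro}
        L(M,M')+L(M',M)=f(M)+f(M').
\end{equation}
An exploration path that is equally likely to run in either direction therefore pays nothing for switching. When an adversary hides the location of the noise, this rule is unavailable. The shifts $b$ and $-b$ still cancel at first order, and what remains is a second difference averaged over the noise.

\paragraph{Contributions.}
All results concern Lipschitz convex costs, without smoothness or strong convexity.
\begin{enumerate}[leftmargin=*]
\item \textbf{A two-thirds barrier under the covariance condition.}
Regret $\widetilde\Omega(T^{2/3})$ against linear policies is unavoidable for a known i.i.d.\ law with mean zero and identity covariance (Theorem~\ref{thm:cov}). This determines the exponent in the noise model of~\cite{ck}.
\item \textbf{Square-root regret for every nonsingular law.}
For known $(\kappa,\sigma)$-overlapping laws we obtain regret $\tO(\sqrt{T/(\kappa\sigma)})$ (Theorem~\ref{thm:known}). The dependence on $T$, $\kappa$ and $\sigma$ is optimal whenever the bound is below $T^{2/3}$ (Theorem~\ref{thm:known-lb}).
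\item \textbf{A law-by-law rate for semi-adversarial disturbances.}
For a noise law $\nu$ with the modulus $\omega_\nu$ defined in \eqref{eq:omega}, the minimax regret is $\widetilde\Theta(\sqrt{T/r})$, where $r\,\omega_\nu(r)^2=1/T$ (Theorems~\ref{thm:semi-lb} and~\ref{thm:semi}).
\end{enumerate}

The notation $\tO$ hides polynomials in $\log T$, the dimensions, and the constants $C_0,1/\gamma,W$ of Section~\ref{sec:setting}. It never hides $\kappa$, $\sigma$, or any other property of the noise law, unless we say that the law is fixed.

\section{Related work and positioning}

\paragraph{Bandit control.}
The problem was first studied in~\cite{ck,ghh}, using the disturbance-action policies of~\cite{abhks}. For strongly convex smooth costs, the noise assumptions behind the $\sqrt T$ rate were later weakened and removed~\cite{snh,ssnh,sl}. Semi-adversarial disturbances appear in~\cite{ssh,snh}. In these works noise transfers strong convexity from the cost to the policy parameter. Here there is no strong convexity to transfer. Under full information, Xu~\cite{xu} reduces control to learning with switching costs by charging for each change of reference trajectory. Identity \eqref{eq:lossless-intro} avoids such a charge.

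\paragraph{Switching costs and mixing.}
Our lower bounds use the multiscale random walk of Dekel, Ding, Koren and Peres~\cite{ddkp}, and Lemma~\ref{lem:scalar} is an adaptation of their argument. The new part is the construction of convex costs that still penalize movement after it has passed through the noise. The $T^{2/3}$ lower bound in~\cite{ssnh} is for general losses with memory and an adversary that adapts to earlier decisions, so it does not cover our problem. In finite Markov decision processes, uniform mixing and coverage give $\tO(\sqrt T)$ bandit regret~\cite{ngsa}. In our setting the state laws of two policies may have disjoint supports.

\paragraph{Residual corrections and acceptance rules.}
Driving a controller by the disturbances that would explain its state is the standard realization in system level synthesis~\cite{sls}. Sarkar and Aggarwal~\cite{sa} add a linear image of a fast residual to make tracking error second order in two-time-scale stochastic approximation. Our acceptance rule is a thinned Metropolis rule~\cite{met}, and persistent motion is borrowed from lifted Markov chains~\cite{dhn}. Those chains reverse direction on rejection, whereas ours keeps its direction. This is what gives the dependence $\sigma^{-1/2}$ instead of the $\sigma^{-1}$ suggested by diffusive motion. Randomly spaced feedback rounds are also used in~\cite{ck}.

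\paragraph{Bandit convex optimization.}
Without state, regret $\tO(\sqrt n)$ is known~\cite{bel}, most recently with dimension factor $d^{3/2}$~\cite{bjlr}. We also need the sampling law to change slowly in total variation, so we prove a self-contained version with this property. It combines exponential weights on optimistic estimates, as in~\cite{bel}, with the divergence-theorem estimator of~\cite{fkm} and the outlier removal of Dunagan and Vempala~\cite{dv}. We do not optimize its dependence on the dimension.

\paragraph{Summary of positioning.}
To our knowledge, the minimax regret for general convex costs was known only to lie between $\sqrt T$ and $T^{2/3}$ in each of the three noise models above. We close each gap up to logarithms.

\section{Setting and assumptions}\label{sec:setting}

\subsection{System, costs, and regret}

States lie in $\R^{d_x}$ and actions in $\R^{d_u}$. Fix $C_0\ge1$, $\gamma\in(0,1)$ and $W\ge1$. Let $\Pi$ consist of the policies $u=Kx+\bar u$ with
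\[
        \norm K,\norm{\bar u}\le C_0,\qquad
        \norm{(A+BK)^j}\le C_0(1-\gamma)^j\quad(j\ge0).
\]
For suitable constants, $\Pi$ contains the usual strongly stable linear policies.

\begin{assumption}[System and costs]\label{ass:base}
We have $\norm B\le C_0$, and the learner knows a linear policy $K_0\in\Pi$. The costs are fixed before play, convex and $1$-Lipschitz, with $|c_t(0,0)|\le1$. Almost surely $\norm{w_t}\le W$.
\end{assumption}

This assumption holds throughout. The regret is
\[
        \Reg_T=\sup_{\pi\in\Pi}\E\sum_{t=1}^T\bigl[c_t(x_t,u_t)-c_t(x_t^\pi,u_t^\pi)\bigr],
\]
where $\pi$ is run from $x_1=0$ with the same disturbances. So that all expectations exist, a controller's actions are bounded by some finite number, which may depend on $T$.

\subsection{Disturbance models}

For a law $\nu$, let $\nu^b$ be the law of $w-b$ when $w\sim\nu$. For $\kappa,\sigma\in(0,1]$, call $\nu$ \emph{$(\kappa,\sigma)$-overlapping} if
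\[
        \TV(\nu,\nu^b)\le1-\kappa\qquad\text{whenever }\norm b\le\sigma.
\]
Equivalently, the minimum $\nu\wedge\nu^b$ of the two measures has mass at least $\kappa$.

\begin{assumption}[Known overlapping noise]\label{ass:known}
The $w_t$ are independent, and their laws are known and $(\kappa,\sigma)$-overlapping.
\end{assumption}

\begin{assumption}[Semi-adversarial noise]\label{ass:semi}
We have $w_t=a_t+\xi_t$. The offsets $a_t$ are unknown and fixed before play. The $\xi_t$ are i.i.d.\ from a law $\nu$ supported in the centered ball of radius $\varrho\in(0,1]$.
\end{assumption}

For the second model, define
\begin{equation}\label{eq:omega}
        \omega_\nu(r)=\sup_{\phi,\ \norm b\le r}\E_{\xi\sim\nu}\bigl[\phi(\xi+b)+\phi(\xi-b)-2\phi(\xi)\bigr],
\end{equation}
where $\phi$ ranges over convex $1$-Lipschitz functions.

\begin{lemma}[Overlap and modulus of common laws]\label{lem:laws}
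\leavevmode
\begin{enumerate}[label=(\alph*)]
\item A law with a nonzero absolutely continuous part is $(\kappa,\sigma)$-overlapping for some $\kappa,\sigma>0$. The uniform law on a ball of radius $\varrho$ is $(1/2,\varrho/(2d_x))$-overlapping.
\item Under Assumption~\ref{ass:semi}, $\omega_\nu$ is continuous and nondecreasing, and $r^2/(r+\varrho)\le\omega_\nu(r)\le2r$.
\item An atom of mass $p$ gives $\omega_\nu(r)\ge2pr$. A density bounded by $F$ gives $\omega_\nu(r)\le CF\varrho^{d_x-1}r^2$, where $C$ depends only on $d_x$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:laws}. By part (b), for $T\ge4$ there is a unique $r_T\in(0,1]$ with
\begin{equation}\label{eq:rT}
        r_T\,\omega_\nu(r_T)^2=1/T.
\end{equation}

\section{Noise-dependent barriers}\label{sec:lower}

In this section $C_0=4$, $\gamma=1/2$, $T\ge4$, and $c>0$ is an absolute constant. A regret of $R$ is \emph{unavoidable} if every controller has $\Reg_T\ge R$ for some admissible costs and, in the semi-adversarial model, offsets. Appendix~\ref{app:lower} contains the proofs.

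\subsection{Known laws}

Noise can excite every direction and still be removable by a convex function of the state. This happens when the noise in one coordinate is determined by other coordinates whose values are in convex position.

\begin{theorem}[Covariance barrier]\label{thm:cov}
There is a system with $d_x=5$, $d_u=1$, $W=3$, and a known i.i.d.\ disturbance law with mean zero and identity covariance, for which regret $cT^{2/3}/\log^{3/2}T$ is unavoidable. This holds even against the linear policies in $\Pi$.
\end{theorem}

\begin{theorem}[Lower bound in terms of overlap]\label{thm:known-lb}
Let $W=2$.
\begin{enumerate}[label=(\alph*)]
\item For $\kappa\le1/2$ and $\sigma\le1/20$, there is a system with $d_x=3$, $d_u=1$, and a known i.i.d.\ $(\kappa,\sigma)$-overlapping law, for which regret
\[
        c\min\bigl\{T^{2/3},\sqrt{T/(\kappa\sigma)}\bigr\}\big/\log^{3/2}T
\]
is unavoidable.
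\item For every known i.i.d.\ law in the centered ball of radius $\varrho\le1$, there is a system for which regret $c\min\{T^{2/3},\sqrt{T/\varrho}\}/\log^{3/2}T$ is unavoidable.
\end{enumerate}
\end{theorem}

\subsection{Hidden offsets}

A learner that sees $w_t$ can time its moves to benefit from the noise. The adversary prevents this by placing an independent copy of the noise inside the offset.

\begin{theorem}[Lower bound for every law]\label{thm:semi-lb}
Let $\nu$ be any law as in Assumption~\ref{ass:semi}. Suppose $W\ge C\varrho\log T$, where $C$ is a constant depending only on $d_x$. There is a system with $d_u=1$ for which regret $c\sqrt{T/r_T}/\log^{3/2}T$ is unavoidable.
\end{theorem}

\section{Residual correction and lossless switching}\label{sec:correction}

\subsection{Absorbing a switch into one disturbance}

Let $\bar A=A+BK_0$ and fix a memory $h$. For a parameter $M=(M^0,\dots,M^h)$ and a sequence $w$ that vanishes at nonpositive times, set
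\[
        v_t(M,w)=M^0+\sum_{i=1}^hM^iw_{t-i},\qquad
        X_t(M,w)=\sum_{j=0}^{h-1}\bar A^j\bigl(w_{t-1-j}+Bv_{t-1-j}(M,w)\bigr),
\]
and $\Phi_t=(X_t,\,K_0X_t+v_t)$. The map $\Phi_t$ is affine in each argument separately. It involves only $w_{t-m},\dots,w_{t-1}$, where $m=2h$.

The learner recovers $w_t$ from $x_{t+1}$. If its parameter in round $t$ is $M_t$, the \emph{corrected controller} is
\begin{equation}\label{eq:corrected}
        u_t=K_0x_t+v_t(M_t,\tilde w),\qquad
        \tilde w_t=w_t+X_{t+1}(M_t,\tilde w)-X_{t+1}(M_{t+1},\tilde w).
\end{equation}
The difference on the right does not involve $\tilde w_t$, so the recursion is explicit.

\begin{lemma}[Tracking without lag]\label{lem:track}
There are $h=\tO(1)$ and a Euclidean ball $\M$ of radius $\tO(1)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Each $\pi\in\Pi$ has a parameter $M\in\M$ with $\norm{(x_t^\pi,u_t^\pi)-\Phi_t(M,w)}\le T^{-2}$ for all $t>m$.
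\item If $M_t\in\M$ and $\norm{\tilde w_t}\le W+1$ for all $t$, then \eqref{eq:corrected} gives $\norm{(x_t,u_t)-\Phi_t(M_t,\tilde w)}\le T^{-2}$ for all $t>m$.
\end{enumerate}
All these states and actions have norm $\tO(1)$ in every round.
\end{lemma}

\subsection{The price of a switch}

For $1\le k\le n=\lfloor T/m\rfloor-1$, \emph{slot} $k$ consists of the rounds $km<t\le(k+1)m$. Its \emph{window} consists of the disturbances $w_s$ with $(k-1)m<s<(k+1)m$. Parameters change only at the start of a slot. Hence $w_{km}$ is the only disturbance in the window that \eqref{eq:corrected} can alter. A switch from $M$ to $M'$ shifts it by
\[
        b=b_k(M,M')=X_{km+1}(M,w)-X_{km+1}(M',w).
\]
This vector is linear in $M-M'$ and depends only on the part of the window before time $km$.

Let $w[y]$ be $w$ with $w_{km}$ replaced by $y$, and define
\[
        C_k(M,y)=\frac12+\frac1{2\Gamma}\sum_{t\in\text{slot }k}c_t\bigl(\Phi_t(M,w[y])\bigr),
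        \qquad f_k(M)=\E\,C_k(M,w_{km}).
\]
Choose $\Gamma=\tO(1)$, with $\Gamma\ge m$, large enough for the following to hold on $\M$: $\norm{b_k}\le\Gamma$; $C_k$ is $1$-Lipschitz in $y$; and $C_k\in[1/4,3/4]$ when $\norm y\le W+1$. Then $C_k$ is convex in $y$, and $f_k:\M\to[0,1]$ is convex.

We use one of two rules to decide on a proposed switch.
\begin{description}
\item[Rule K (known law).] Let $\nu$ be the law of $w_{km}$ and suppose $\norm b\le\sigma$. Let $\mu_b\le\nu$ be the measure $\nu\wedge\nu^b$ scaled to mass $\kappa$. Accept with probability $(d\mu_b/d\nu)(w_{km})$.
\item[Rule S (semi-adversarial).] Always accept. For this rule we set $\kappa=1$.
\end{description}
Under either rule, the acceptance probability given everything before $w_{km}$ is exactly $\kappa$. If $b=0$, acceptance is also independent of $w_{km}$.

The \emph{ideal slot cost} is $C_k(M',w_{km}+b)$ after acceptance and $C_k(M,w_{km})$ after rejection. For fixed $M,M'$, let $L_k(M,M')$ be its expectation over the window and the decision. In particular $L_k(M,M)=f_k(M)$.

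\begin{proposition}[Exact and first-order cancellation]\label{prop:switch}
Let all parameters below lie in $\M$.
\begin{enumerate}[label=(\alph*)]
\item Under Assumption~\ref{ass:known} and Rule K, if $\norm{b_k(M,M')}\le\sigma$ almost surely, then
\[
        L_k(M,M')+L_k(M',M)=f_k(M)+f_k(M').
\]
\item Under Assumption~\ref{ass:semi} and Rule S, if $\norm{b_k(M+D,M)}\le r\le1$ almost surely, then $L_k(M+D,M)\le f_k(M)+r$ and
\[
        L_k(M+D,M)+L_k(M-D,M)\le2f_k(M)+\omega_\nu(r).
\]
\end{enumerate}
\end{proposition}

Both results of this section are proved in Appendix~\ref{app:correction}.

\section{A single-loop algorithm}\label{sec:algorithm}

\subsection{The slow learner}

Cancellation requires consecutive exploration points to have nearly the same law. The next result supplies such points.

\begin{proposition}[Convex bandits with a slowly varying law]\label{prop:base}
Let $\M\subset\R^d$ be a ball and $0<\epsilon\le1/8$. There is an algorithm that, in step $i$, draws $z_i\in\M$ from a law $p_i$ determined by its past and then receives one bit, with the following guarantee. Let $g_1,\dots,g_q:\M\to[0,1]$ be any fixed convex functions. Suppose that the $i$th bit has mean $g_i(z_i)$ given the algorithm's draws and the earlier bits. Then, for all $z\in\M$,
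\[
        \max\Bigl\{\E\sum_{i=1}^q\bigl[\ip{p_i}{g_i}-g_i(z)\bigr],\ \E\sum_{i=1}^q\TV(p_i,p_{i+1})\Bigr\}
        \le\operatorname{poly}\bigl(d,\log\tfrac1\epsilon\bigr)\Bigl(\frac1\epsilon+\epsilon q\Bigr),
\]
where $\ip pg=\int g\,dp$.
\end{proposition}

Appendix~\ref{app:base} gives the algorithm and its analysis.

\subsection{The exploration path}

Fix a step size $r\in(0,1]$ and let $N=\lceil2\Gamma/r\rceil$. Draw i.i.d.\ uniform variables $(U_s)_{s\in\mathbb Z}$. Call $s$ a \emph{probe} if $U_s$ is the largest of $U_{s-N},\dots,U_{s+N}$, and list the probes as $\cdots<s_0\le0<s_1<\cdots$. Consecutive probes are at least $N+1$ apart.

Run the slow learner with
\[
        \epsilon=\min\{1/8,(\alpha n)^{-1/2}\},\qquad \alpha=\frac{\kappa}{2N+1}.
\]
Let $z_1,z_2,\dots$ be its queries, and let $z_0$ be an extra independent draw from $p_1$. For $i\ge0$ put $G=s_{i+1}-s_i-2\ge N/2$ and $z_{i,j}=z_i+(j/G)(z_{i+1}-z_i)$. \emph{Segment} $i$ consists of the directed edges
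\begin{equation}\label{eq:edges}
        (z_i,z_i),\ (z_{i,0},z_{i,1}),\ \dots,\ (z_{i,G-1},z_{i,G}),\ (z_{i+1},z_{i+1}),
\end{equation}
numbered $s_i+1,\dots,s_{i+1}$. Every edge has $\norm b\le\Gamma/G\le r$.

The controller plays \eqref{eq:corrected}, with its parameter initially at the start of edge $1$. In each slot it does the following.
\begin{enumerate}[leftmargin=*]
\item It proposes the first edge not yet crossed, and crosses it if the rule accepts. A rejected edge is proposed again in the next slot.
\item If it has just crossed the probe edge $s_i$, it draws a bit at the end of the slot with mean $\frac12+\frac1{2\Gamma}\sum_{t\in\text{slot}}c_t(x_t,u_t)$. It gives this bit to the slow learner as the response to $z_i$, and obtains $z_{i+1}$.
\end{enumerate}

\section{Main regret guarantees}\label{sec:main}

The slow learner receives a bit in a fraction $\alpha$ of the slots, which costs $\tO(\sqrt{T/(\kappa r)})$. Under Rule K switching adds nothing, so $r$ can be as large as the overlap permits.

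\begin{theorem}[Known overlapping noise]\label{thm:known}
Under Assumption~\ref{ass:known}, the algorithm with Rule K and $r=\sigma$ has
\[
        \Reg_T=\tO\Bigl(\sqrt{\frac{T}{\kappa\sigma}}\Bigr).
\]
\end{theorem}

Under Rule S the second differences remain, and $r$ balances two terms.

\begin{theorem}[Semi-adversarial noise]\label{thm:semi}
Under Assumption~\ref{ass:semi}, the algorithm with Rule S and any $r\in(0,1]$ has
\[
        \Reg_T=\tO\bigl(\sqrt{T/r}+T\omega_\nu(r)\bigr).
\]
For $r=r_T$ this is $\tO(\sqrt{T/r_T})$.
\end{theorem}

The two theorems are proved together in Appendix~\ref{app:main}. Taking $\nu$ to be the point mass at zero in Theorem~\ref{thm:semi} recovers $\tO(T^{2/3})$ for every fixed disturbance sequence, and hence for every disturbance law. Combining the theorems with Section~\ref{sec:lower} and Lemma~\ref{lem:laws} gives the following rates.

\begin{corollary}[Minimax rates]\label{cor:rates}
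In the parameter ranges of Section~\ref{sec:lower}, with fixed dimensions and $W=O(\log T)$, the minimax regret over systems and costs is as follows, up to logarithmic factors.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
Disturbances & Regret\\
\midrule
i.i.d., mean zero, identity covariance (worst law) & $T^{2/3}$\\
known, $(\kappa,\sigma)$-overlapping (worst law) & $\min\{T^{2/3},\sqrt{T/(\kappa\sigma)}\}$\\
known, uniform on a ball of radius $\varrho$ & $\min\{T^{2/3},\sqrt{T/\varrho}\}$\\
\midrule
semi-adversarial, any law $\nu$ & $\sqrt{T/r_T}$\\
semi-adversarial, uniform on a ball of radius $\varrho$ & $\min\{T^{2/3},T^{3/5}\varrho^{-1/5}\}$\\
semi-adversarial, a fixed law with bounded density & $T^{3/5}$\\
semi-adversarial, a fixed law with an atom & $T^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

Since $\omega_\nu(r)\ge r^2/2$ on $(0,1]$, we always have $r_T\le(4/T)^{1/5}$. Thus no law gives a semi-adversarial exponent below $3/5$.

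\begin{remark}[Scope of the results]
The upper bounds are statistical. The slow learner keeps weights on a net, and we do not claim polynomial running time. Rule K uses the disturbance law, whereas Rule S uses only the number $r$. The lower bounds in Theorems~\ref{thm:known-lb} and~\ref{thm:semi-lb} use the constant policies in $\Pi$. Theorem~\ref{thm:cov} needs only linear ones.
\end{remark}

\section{Conclusion}

For general convex costs, the value of noise in bandit control depends on how its law behaves under translation. Covariance alone gives no improvement over $T^{2/3}$. A known overlapping law makes slow switching free and gives $\sqrt T$. Behind a hidden offset, noise can only reduce the switching cost to a second difference, and the exponent lies between $3/5$ and $2/3$. The rate for an unknown i.i.d.\ law, and an efficient implementation, are not addressed here.

\begin{thebibliography}{99}\small
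\bibitem{abhks} N.~Agarwal, B.~Bullins, E.~Hazan, S.~Kakade, and K.~Singh. Online control with adversarial disturbances. ICML, 2019.
\bibitem{sls} J.~Anderson, J.~Doyle, S.~Low, and N.~Matni. System level synthesis. \emph{Annual Reviews in Control}, 2019.
\bibitem{adt} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. ICML, 2012.
\bibitem{bjlr} A.~Bakhtiari, K.~Jamieson, T.~Lattimore, and L.~Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.
\bibitem{bel} S.~Bubeck, R.~Eldan, and Y.~T. Lee. Kernel-based methods for bandit convex optimization. \emph{J. ACM}, 2021.
\bibitem{ck} A.~Cassel and T.~Koren. Bandit linear control. NeurIPS, 2020.
\bibitem{ddkp} O.~Dekel, J.~Ding, T.~Koren, and Y.~Peres. Bandits with switching costs: $T^{2/3}$ regret. STOC, 2014.
\bibitem{dhn} P.~Diaconis, S.~Holmes, and R.~Neal. Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.}, 2000.
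\bibitem{dv} J.~Dunagan and S.~Vempala. Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{fkm} A.~Flaxman, A.~Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.
\bibitem{ghh} P.~Gradu, J.~Hallman, and E.~Hazan. Non-stochastic control with bandit feedback. NeurIPS, 2020.
\bibitem{hof} A.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards}, 1952.
\bibitem{met} N.~Metropolis, A.~Rosenbluth, M.~Rosenbluth, A.~Teller, and E.~Teller. Equation of state calculations by fast computing machines. \emph{J. Chem. Phys.}, 1953.
\bibitem{ngsa} G.~Neu, A.~Gy\"orgy, C.~Szepesv\'ari, and A.~Antos. Online Markov decision processes under bandit feedback. \emph{IEEE Trans. Automat. Control}, 2014.
\bibitem{sa} D.~Sarkar and V.~Aggarwal. Non-expansive two-time-scale stochastic approximation: a fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv preprint, 2026.
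\bibitem{ssh} M.~Simchowitz, K.~Singh, and E.~Hazan. Improper learning for non-stochastic control. COLT, 2020.
\bibitem{ssnh} A.~Suggala, Y.~J. Sun, P.~Netrapalli, and E.~Hazan. Second order methods for bandit optimization and control. COLT, 2024.
\bibitem{sl} Y.~J. Sun and Z.~Lu. Tight rates for bandit control beyond quadratics. arXiv:2410.00993, 2024.
\bibitem{snh} Y.~J. Sun, S.~Newman, and E.~Hazan. Optimal rates for bandit nonstochastic control. NeurIPS, 2023.
\bibitem{xu} Y.~Xu. Online control via counterfactual tracking. arXiv:2607.13029, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:laws}}\label{app:laws}

(a) Suppose the absolutely continuous part has density $f$ and mass $p$. Then $\nu\wedge\nu^b$ has mass at least $p-\norm{f-f(\cdot+b)}_{L^1}$, which exceeds $p/2$ for small $b$. A ball of radius $\varrho$ and its translate by $b$ both contain a common ball of radius $\varrho-\norm b$, and $(1-1/(2d_x))^{d_x}\ge1/2$.

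(b) As a function of $b$, the second difference in \eqref{eq:omega} is convex, even, $2$-Lipschitz, and zero at the origin. It is therefore nonnegative and nondecreasing along rays. This gives every claim except the lower bound. For that, take $\phi(y)=y_1^2/(2(r+\varrho))$ on $|y_1|\le r+\varrho$, extended linearly, and $b=re_1$.

(c) For an atom at $a$, take $\phi=\norm{\cdot-a}$. For a density, note that the second difference of a convex $1$-Lipschitz function has integral at most $2\norm b^2$ along any line parallel to $b$. Integrate over the lines that meet the ball of radius $\varrho$. \qed

\section{Proofs of Theorems~\ref{thm:cov}, \ref{thm:known-lb} and~\ref{thm:semi-lb}}\label{app:lower}

Write $[y]$ for the projection of a real number onto $[-1,1]$. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Set $Z_0=0$ and $Z_t=Z_{t^-}+N(0,\varsigma^2)$, with independent increments. For $t\le T$, each $Z_t$ is a sum of at most $1+\log_2T$ increments. Each integer lies in at most $1+\log_2T$ of the intervals $(t^-,t]$, since those of equal length are disjoint. Take $\varsigma=c_1/\log T$ with $c_1$ small, so that $\Pr(\max_t|Z_t|>1)\le1/20$.

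\begin{lemma}[Information requires movement]\label{lem:scalar}
Let $\chi\in\{\pm1\}$. A player with private randomness independent of $Z$ chooses $\theta_t\in\R$ and then observes $[Z_t]+\delta|\theta_t-\chi|$. Suppose that, for both values of $\chi$,
\[
        \E\sum_{t=1}^T|\theta_t-\chi|\le\frac T{10},\qquad
        \E\sum_{t=2}^T\bigl([\theta_t]-[\theta_{t-1}]\bigr)_+\le P.
\]
Then $\delta^2(1+P)\ge c/\log^3T$.
\end{lemma}

\begin{proof}
Modify the player to repeat its last action forever once the second sum would exceed $10P$. With $\theta_0=0$, the total variation of $([\theta_t])$ is then at most $20P+3$. Give this player the unclipped observations $O_t=Z_t+\delta|\theta_t-\chi|$, with $O_0=\delta$. Let $\mathbb P_\chi$ be the joint law of its randomness and observations.

By Markov's inequality, the event $\{\sum_{t\ge1}|\theta_t-\chi|<T\}$ has $\mathbb P_\chi$-probability at least $1-\frac1{10}-\frac1{10}-\frac1{20}=\frac34$. The events for the two signs are disjoint. Pinsker's inequality gives $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\ge1/2$.

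Given the past, $O_t$ is Gaussian with variance $\varsigma^2$ and mean $O_{t^-}+\delta(|\theta_t-\chi|-|\theta_{t^-}-\chi|)$. Since $|\theta+1|-|\theta-1|=2[\theta]$, the chain rule gives
\[
        \mathrm{KL}(\mathbb P_+\|\mathbb P_-)
        =\frac{2\delta^2}{\varsigma^2}\,\E_+\sum_t\bigl([\theta_t]-[\theta_{t^-}]\bigr)^2
        \le\frac{4\delta^2}{\varsigma^2}(1+\log_2T)(20P+3).\qedhere
\]
\end{proof}

\paragraph{A common construction.}
Let $A=0$ and let $B=e$ be a unit vector. Put $\Delta_t=u_t-u_{t-1}$, so that $x_t-eu_t=w_{t-1}-e\Delta_t$ for $t\ge2$. Let the pairs $(w_{t-1},g_t)$, $t\ge2$, be i.i.d.\ and independent of $Z$, where $g_t$ is convex and $2$-Lipschitz. Set $g_1=0$. Suppose that, for some $\lambda\in(0,1]$ and some $V\ge0$ with $\E V(w)\le v$,
\begin{equation}\label{eq:penalty}
        \E\bigl[g_t(w-e\Delta)-g_t(w)\mid w_{t-1}=w\bigr]\ge\lambda\bigl(\min\{\Delta,2\}-V(w)\bigr)_+
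        \qquad\text{for all }\Delta\in\R.
\end{equation}
For $\delta\le1$ use the costs
\[
        c_t(x,u)=\tfrac14\bigl([Z_t]+\delta|u-\chi|+g_t(x-eu)-g_t(0)\bigr),
\]
which satisfy Assumption~\ref{ass:base}. In each application below this is a mixture of admissible instances.

Suppose a controller has regret at most $R>0$ on all of them. We may assume $\delta=40R/T\le1$, since otherwise \eqref{eq:master} below is immediate. The move $\Delta_t$ depends on the pair $(w_{t-1},g_t)$ only through $w_{t-1}$. Comparison with the policy $u\equiv\chi$ therefore gives
\[
        \delta\,\E\sum_t|u_t-\chi|+\lambda\,\E\sum_{t\ge2}\bigl(\min\{\Delta_t,2\}-V(w_{t-1})\bigr)_+\le4R.
\]
Treat the pairs $(w_{t-1},g_t)$ as private randomness. Lemma~\ref{lem:scalar} then applies with $\theta_t=u_t$ and $P=vT+4R/\lambda$. It gives $(R/T)^2(1+vT+R/\lambda)\ge c/\log^3T$, and so
\begin{equation}\label{eq:master}
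        R\ge c\min\bigl\{\sqrt{T/v},\ \lambda^{1/3}T^{2/3}\bigr\}\big/\log^{3/2}T.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:known-lb}]
(a) Let $\mathcal T$ be the tetrahedron with vertices $(s_1,s_2,s_1s_2)$, where $s_1,s_2\in\{\pm1\}$. Draw a uniform vertex $y$ and an independent uniform point $\zeta\in\mathcal T$. Let $w=y$ with probability $1-2\kappa$, and $w=(1-10\sigma)y+10\sigma\zeta$ otherwise.

The tetrahedron contains the centered ball of radius $1/\sqrt3$. For $\norm b\le\sigma$, the set $10\sigma\mathcal T$ and its translate by $b$ thus both contain $(10-\sqrt3)\sigma\mathcal T$. The overlap is at least $2\kappa(1-\sqrt3/10)^3\ge\kappa$.

The function $V(w)=1+w_3-|w_1+w_2|$ is concave and $\sqrt3$-Lipschitz, and it vanishes at the four vertices. Hence $V\ge0$ on $\mathcal T$ and $\E V(w)=O(\kappa\sigma)$. Take $e=e_3$ and $g_t=(-V)_+$. Then $g_t(w)=0$ and $g_t(w-e\Delta)=(\Delta-V(w))_+$. So \eqref{eq:penalty} holds with $\lambda=1$, and \eqref{eq:master} proves the claim.

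(b) Take any unit vector $e$, $V(w)=\varrho+\ip ew\in[0,2\varrho]$, and $g_t=(-V)_+$. The same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semi-lb}]
Write $r=r_T$ and $\omega=\omega_\nu(r)$. Choose $\phi$ and a unit vector $e$ such that $b=re$ attains at least $\omega/2$ in \eqref{eq:omega}. Let $\phi'(y)\in[-1,1]$ be the right derivative of $\phi$ at $y$ in direction $e$, and put
\[
        D(y,\Delta)=\phi(y-e\Delta)-\phi(y)+\phi'(y)\Delta\ge0,\qquad \bar D(\Delta)=\E_{\xi\sim\nu}D(\xi,\Delta).
\]
We have $\bar D(r)+\bar D(-r)\ge\omega/2$. Replacing $(e,\phi')$ by $(-e,-\phi')$ if needed, assume $\bar D(r)\ge\omega/4$. Since $\bar D$ is convex, nonnegative and zero at $0$,
\begin{equation}\label{eq:Dbar}
        \bar D(\Delta)\ge\frac{\omega}{4r}(\Delta-r)_+ .
\end{equation}

Independently for each round, the adversary draws $\xi'\sim\nu$ and an independent vector $\zeta$ with density $\rho(\zeta)\propto\exp(-\norm\zeta/\varrho)$ on $\norm\zeta\le L\varrho$. Choose $L=O(\log T)$, with a constant depending on $d_x$, such that $\Pr(\norm\zeta>(L-4)\varrho)\le1/T$. The adversary sets
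\[
        a_{t-1}=\xi'+\zeta,\qquad g_t(y)=\phi(y-a_{t-1})-\phi'(\xi')\ip ey .
\]
These choices do not depend on the true noise $\xi=\xi_{t-1}$. The disturbance $w=\xi+\xi'+\zeta$ has norm at most $(L+2)\varrho\le W$, and
\[
        g_t(w-e\Delta)-g_t(w)=D(\xi,\Delta)+\bigl(\phi'(\xi')-\phi'(\xi)\bigr)\Delta .
\]
Given $w$, the variables $\xi$ and $\xi'$ are exchangeable, so the last term has conditional mean zero.

The conditional law of $\xi$ has $\nu$-density proportional to $y\mapsto\int\rho(w-y-y')\,\nu(dy')$. If $\norm w\le(L-2)\varrho$, this function varies by at most a factor $\exp(2)$ over the support of $\nu$. In that case $\E[D(\xi,\Delta)\mid w]\ge\exp(-2)\bar D(\Delta)$. By \eqref{eq:Dbar}, condition \eqref{eq:penalty} holds with
\[
        \lambda=\frac{\exp(-2)\,\omega}{4r},\qquad V(w)=r+2\cdot\mathbf 1\{\norm w>(L-2)\varrho\}.
\]
From $\omega\le2r$ we get $\lambda\le1$ and $r\ge(4T)^{-1/3}$, so $\E V\le r+2/T=O(r)$. Finally, \eqref{eq:rT} gives $(\omega/r)^{1/3}T^{2/3}=\sqrt{T/r}$. Now apply \eqref{eq:master}.
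\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Let $w=(s_1,s_2,s_3,s_1s_2,s_1s_3)$ with independent uniform signs. It has mean zero and identity covariance. Take $A=e_5e_1^\top$, $B=e_4$ and $K_0=0$. Put $\theta_t=u_tx_t^{(1)}$. For $t\ge3$, using the signs of $w_{t-1}$ and writing $s'=x_{t-1}^{(1)}\in\{\pm1\}$,
\begin{equation}\label{eq:five}
        (x_t,u_t)=(s_1,\ s_2,\ s_3,\ s_1s_2+s'\theta_{t-1},\ s_1s_3+s',\ s_1\theta_t).
\end{equation}
Let $\mathcal P$ be the convex hull of the $32$ points of this form with $\theta_{t-1}=\theta_t\in\{\pm1\}$. It contains their average, the origin.

Coordinates $1,2,3,5$ take $16$ values. Each is a vertex of the convex hull of these values, because exactly two of them lie over each vertex of the cube $[-1,1]^3$. For fixed signs, the plane \eqref{eq:five} therefore meets $\mathcal P$ only in the segment $\theta_{t-1}=\theta_t\in[-1,1]$. Hoffman's bound~\cite{hof} states that, for two intersecting polyhedra, the distance to their intersection is at most a constant times the sum of the distances to each. Hence
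\[
        \dist((x_t,u_t),\mathcal P)\ge\lambda|\theta_t-\theta_{t-1}|
\]
for an absolute constant $\lambda>0$.

Use zero costs in the first two rounds, and afterwards
\[
        c_t(x,u)=\tfrac14\bigl([Z_{t-2}]+\delta|u-\chi x^{(1)}|+\dist((x,u),\mathcal P)\bigr).
\]
The linear policy $u=\chi x^{(1)}$ lies in $\Pi$, since its closed-loop matrix has norm $\sqrt2$ and square zero. It pays only the first term. Also $|u_t-\chi x_t^{(1)}|=|\theta_t-\chi|$. If the regret is always at most $R>0$, take $\delta=40R/(T-2)$, which we may again assume is at most $1$. Lemma~\ref{lem:scalar} applies to the last $T-2$ rounds with $P=4R/\lambda$, and gives the claim.
\end{proof}

\section{Proofs of Lemma~\ref{lem:track} and Proposition~\ref{prop:switch}}\label{app:correction}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Let $Q$ denote a polynomial in $h$ and the problem constants, which may change from line to line.

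(a) This is the approximation of~\cite{abhks} with a constant term added. For $\pi=(K,\bar u)$ and $A_K=A+BK$, take
\[
        M^i=(K-K_0)A_K^{i-1}\quad(1\le i\le h),\qquad
        M^0=\bar u+(K-K_0)\sum_{j<h}A_K^jB\bar u .
\]
Let $\M$ be a ball containing all these parameters. Unrolling the system under $A_K$ shows that $v_t^\pi=u_t^\pi-K_0x_t^\pi$ is within $Q(1-\gamma)^h$ of $v_t(M,w)$ for $t>h$. Also
\[
        x_t^\pi=\sum_{j\le t-2}\bar A^j\bigl(w_{t-1-j}+Bv^\pi_{t-1-j}\bigr).
\]
Thus $(x_t^\pi,u_t^\pi)$ is within $Q(1-\gamma)^h$ of $\Phi_t(M,w)$ for $t>2h$.

(b) For fixed arguments $(M,\tilde w)$, the definition of $X_t$ gives
\[
        X_{t+1}=\bar AX_t+Bv_t+\tilde w_t-\bar A^h(\tilde w_{t-h}+Bv_{t-h}).
\]
By \eqref{eq:corrected}, $X_{t+1}(M_{t+1},\tilde w)=X_{t+1}(M_t,\tilde w)+w_t-\tilde w_t$. The true state satisfies $x_{t+1}=\bar Ax_t+Bv_t(M_t,\tilde w)+w_t$. The error $E_t=x_t-X_t(M_t,\tilde w)$ therefore obeys
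\[
        E_{t+1}=\bar AE_t+\bar A^h\bigl(\tilde w_{t-h}+Bv_{t-h}(M_t,\tilde w)\bigr),
\]
in which the change of parameter does not appear. Hence $\norm{E_t}\le Q(1-\gamma)^{\min\{t-1,h\}}$, and the error in the action is $K_0E_t$.

Choose $h=\tO(1)$ with $Q(1-\gamma)^h\le T^{-2}$. The norm bounds follow from the same formulas.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
Condition on all disturbances in the window except $w_{km}$. This fixes $b$ and the function $C_k$.

(a) Translation by $b$ maps $\nu\wedge\nu^b$ to $\nu^{-b}\wedge\nu$, and hence maps $\mu_b$ to $\mu_{-b}$. The reverse proposal has shift $-b$. The conditional expected costs of the two proposals are thus
\[
        \int C_k(M,\cdot)\,d(\nu-\mu_b)+\int C_k(M',\cdot)\,d\mu_{-b}
\]
and
\[
        \int C_k(M',\cdot)\,d(\nu-\mu_{-b})+\int C_k(M,\cdot)\,d\mu_b .
\]
Their sum is $\int(C_k(M,\cdot)+C_k(M',\cdot))\,d\nu$. Take expectations.

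(b) The two proposals end at $M$ and have opposite shifts. The function $y\mapsto C_k(M,a_{km}+y)$ is convex and $1$-Lipschitz. The first bound follows from the Lipschitz property and the second from \eqref{eq:omega}.
\end{proof}

\section{Proof of Proposition~\ref{prop:base}}\label{app:base}

Rescale so that $\M$ is the unit ball $\Ball$. Let $\mathcal Y\subset(1-\epsilon)\Ball$ be an $\epsilon/2$-net of that set with at most $(5/\epsilon)^d$ points, and put $\Ball_y=y+\frac\epsilon2\Ball$. For each $z\in\Ball$, some $\Ball_y$ lies in $(1-\epsilon)z+\epsilon\Ball$. Every convex $g:\Ball\to[0,1]$ is at most $g(z)+\epsilon$ on that ball.

The algorithm keeps a positive probability vector $P$ on $\mathcal Y$, initially uniform. For $S\subset\mathcal Y$, let $Y_S$ be uniform on $\Ball_y$, where $y\sim P(\cdot\mid S)$. Let $\mu_S$ and $\Sigma_S$ be its mean and covariance, so that
\begin{equation}\label{eq:covrange}
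        \frac{\epsilon^2}{4(d+2)}I\preceq\Sigma_S\preceq I .
\end{equation}
Call $S$ \emph{$R$-round} if $\norm{\Sigma_S^{-1/2}(x-\mu_S)}\le R$ on the support of $Y_S$.

\paragraph{Round subsets.}
We claim that every nonempty $S_0$ has an $R_1$-round subset with at least half its mass, where $R_1^2=O(d\log(d/\epsilon))$.

Let $Q_y=\E[(1,X)(1,X)^\top]$ for $X$ uniform on $\Ball_y$, and let $Q_S=\sum_{y\in S}P(y)Q_y$. By the Schur complement, $\det Q_S=P(S)^{d+1}\det\Sigma_S$ and
\[
        \ell_S(y):=P(S)\operatorname{tr}(Q_S^{-1}Q_y)\ge\norm{\Sigma_S^{-1/2}(y-\mu_S)}^2 .
\]
The mean of $\ell_S$ under $P(\cdot\mid S)$ is $d+1$. Starting from $S_0$, delete points with $\ell_S(y)>R_0^2$ one at a time, where $R_0^2\ge2(d+1)$. Each deletion removes at most half the current mass. By concavity, it lowers $\log\det Q_S$ by at least $R_0^2P(y)/P(S_0)$.

If the mass ever fell below $P(S_0)/2$, it would be at least $P(S_0)/4$ at the first such time. Then \eqref{eq:covrange} would give
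\[
        R_0^2/2\le(d+1)\log4+d\log\bigl(4(d+2)/\epsilon^2\bigr).
\]
This fails for a suitable $R_0^2=O(d\log(d/\epsilon))$. By \eqref{eq:covrange} again, the final set is $R_1$-round with $R_1=R_0+\sqrt{d+2}$.

\paragraph{Layers.}
To \emph{build the layers}, remove such subsets from $\mathcal Y$ repeatedly while the remaining mass is at least $4\epsilon$. This gives at most $J=\log_2(1/\epsilon)$ layers, each of mass at least $2\epsilon$, and a remainder.

Step $i$ will multiply each weight by a factor between $e^{-\eta_i}$ and $e^{\eta_i}$ before normalizing. Rebuild the layers as soon as the sum of the $\eta_i$ since the last build exceeds $1/4$. Between builds, $P$ and its conditional laws change by a factor of at most $e^{1/2}<2$. The covariances change by at most the same factor, because a variance is a minimum of second moments. So at every step each layer has mass at least $\epsilon$ and is $R$-round with $R=3R_1$, and the remainder has mass at most $8\epsilon$.

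\paragraph{An optimistic estimate on one layer.}
Use the coordinates $x\mapsto2R\,\Sigma_S^{-1/2}(x-\mu_S)$. In them $Y=Y_S$ has mean zero, covariance $4R^2I$, and norm at most $2R^2$. For $\norm v\le2$, the weight $1+\ip vY/(4R^2)$ is nonnegative with mean one, and the weighted mean of $Y$ is $v$. So the ball of radius $2$ lies in the domain, and any convex loss $g$ is Lipschitz on the unit ball.

For $\norm v\le1$ and $\norm x\le2R^2$, define $\rho(v)=\frac{d+2}2(1-\norm v^2)$ and
\[
        \varphi(v,x)=\rho(v)\Bigl(1+\frac{d+3}{d+2}\,\frac{\ip vx}{4R^2}\Bigr),\qquad
        \psi(v,x)=\varphi(v,x)-\operatorname{div}_v\bigl(\varphi(v,x)(x-v)\bigr).
\]
Then $|\psi|\le\Psi$ for some $\Psi=O(d^2+dR^2)$. Let $V$ be uniform on the unit ball. We have $\varphi\ge0$ and $\E\varphi(V,x)=1$, and $\varphi$ vanishes on the unit sphere. For $x$ in the support of $Y$, integration by parts and convexity give
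\begin{equation}\label{eq:optimism}
        \E[g(V)\psi(V,x)]=\E\bigl[\varphi(V,x)\bigl(g(V)+\ip{\nabla g(V)}{x-V}\bigr)\bigr]\le g(x).
\end{equation}
Moreover $\E\varphi(v,Y)=\rho(v)$ and $\E[\varphi(v,Y)(Y-v)]=\rho(v)v/(d+2)$. Hence, for every $v$,
\begin{equation}\label{eq:unit}
        \E\psi(v,Y)=\tfrac{d+2}2(1-\norm v^2)-\tfrac12\bigl(d-(d+2)\norm v^2\bigr)=1 .
\end{equation}
Let $\psi_y(v)$ be the average of $\psi(v,\cdot)$ over the image of $\Ball_y$ in these coordinates.

\paragraph{The algorithm.}
In step $i$, choose a layer or the remainder according to its mass. For the remainder, query the origin and set $\hat g_i=0$ and $\eta_i=0$. For a layer $S$, query the point with coordinates $V$, receive the bit $o_i$, and set
\[
        \hat g_i(y)=\frac{o_i\,\psi_y(V)}{P(S)}\mathbf 1\{y\in S\},\qquad \eta_i=\frac{\epsilon}{P(S)}\le1 .
\]
Update $P(y)\propto P(y)\exp(-\epsilon\hat g_i(y)/\Psi)$. The exponent is at most $\eta_i$ in absolute value, and $\E\eta_i\le\epsilon J$.

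\paragraph{Regret.}
Let $P_i$ be the weights in step $i$. The usual potential argument, with $e^{-a}\le1-a+a^2$ for $|a|\le1$, gives for every $y$
\[
        \frac\epsilon\Psi\sum_i\bigl(\ip{P_i}{\hat g_i}-\hat g_i(y)\bigr)
        \le\log|\mathcal Y|+\sum_i\ip{P_i}{(\epsilon\hat g_i/\Psi)^2}
        \le\log|\mathcal Y|+\epsilon\sum_i\eta_i .
\]
By \eqref{eq:unit}, $\ip{P_i}{\hat g_i}=o_i$ whenever a layer is chosen. So $\E\ip{P_i}{\hat g_i}\ge\E\ip{p_i}{g_i}-8\epsilon$. By \eqref{eq:optimism} and $g_i\ge0$, we have $\E\hat g_i(y)\le\max_{\Ball_y}g_i$. The regret is therefore at most
\[
        \Psi\bigl(\epsilon^{-1}\log|\mathcal Y|+\epsilon Jq\bigr)+9\epsilon q .
\]

\paragraph{Variation.}
There are at most $4\sum_i\eta_i$ rebuilds, each contributing at most $1$. In any other step $\eta_i\le1/4$, and the layer masses, conditional laws and covariances change by factors within $e^{\pm2\eta_i}$. In the old coordinates of a layer, its mean moves by $O(\eta_iR^2)$. The new sampling ellipsoid thus lies between the centered balls of radii $1\pm O(\eta_iR^2)$. Comparing volumes gives $\TV(p_i,p_{i+1})=O(dR^2\eta_i)$, a bound that is trivial when $dR^2\eta_i$ is not small. The expected total variation is $O(dR^2\epsilon Jq)$. \qed

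\section{Proofs of Theorems~\ref{thm:known} and~\ref{thm:semi}}\label{app:main}

Put $\varepsilon_{\rm sw}=0$ under Rule K and $\varepsilon_{\rm sw}=3\omega_\nu(r)$ under Rule S. We show that
\begin{equation}\label{eq:goal}
        \Reg_T=\tO\bigl(1+\sqrt{n/\alpha}+n\varepsilon_{\rm sw}\bigr).
\end{equation}
Since $1/\alpha=\tO(1/(\kappa r))$, this proves both theorems. Each round costs $\tO(1)$, so we may assume $\alpha n\ge64$.

\paragraph{Step 1: ideal costs.}
By Lemma~\ref{lem:track}(b), the normalized real cost of each slot is within $T^{-2}$ of its ideal cost. The parameters depend on observed costs only through the bits. We can therefore couple the real run with a run whose bits use ideal costs, so that the two agree with probability at least $1-1/T$. The at most $2m$ rounds outside the slots cost $\tO(1)$. By Lemma~\ref{lem:track}(a), it remains to compare the expected total ideal cost in the second run with $\sum_kf_k(M)$, for a fixed $M\in\M$.

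\paragraph{Step 2: the law of the run.}
Let $\beta_k$ indicate acceptance in slot $k$. Let $\tau_k=1+\sum_{j<k}\beta_j$ be the number of the edge proposed there, and let $\mathsf e_k$ be that edge.

The edge $\mathsf e_k$ is determined by $U$, by $\beta_1,\dots,\beta_{k-1}$, by the slow learner's private randomness (including $z_0$), and by the bits from slots up to $k-2$. Indeed, if slot $k-1$ produced a bit, then $\mathsf e_k$ is the first edge $(z_i,z_i)$ in \eqref{eq:edges}, which does not use that bit. These variables involve only disturbances up to time $(k-1)m$, so they are independent of window $k$. The expected ideal cost of slot $k$ is thus $\E L_k(\mathsf e_k)$.

If $\tau_k=s_i$ is a probe, then slot $k-1$ produced no bit. Also $b=0$, so $\beta_k$ is independent of the window. The bit then has mean $f_k(z_i)$ given $U$, the decisions so far, and the slow learner's history. Finally, every $\beta_k$ equals $1$ with probability $\kappa$ given $U$ and everything before $w_{km}$.

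These conditional laws determine the joint law of $U$, $\beta$ and the slow learner's run:
\begin{itemize}
\item The $\beta_k$ are i.i.d.\ and independent of $U$.
\item Given $(U,\beta)$, the slow learner runs as in Proposition~\ref{prop:base} on the fixed subsequence $(f_k:I_k=1)$, where $I_k=\beta_k\mathbf 1\{\tau_k\text{ is a probe}\}$.
\end{itemize}
The expected length of this subsequence is $\alpha n$. After averaging over $(U,\beta)$, both quantities in Proposition~\ref{prop:base} are at most some $\mathcal R=\tO(\sqrt{\alpha n})$.

\paragraph{Step 3: a segment and its reversal.}
Let $\bar L_k(z,z')$ be the average of $L_k$ over the $G+2$ edges of a segment from $z$ to $z'$. We claim that
\begin{equation}\label{eq:loop}
        \bar L_k(z,z')+\bar L_k(z',z)\le f_k(z)+f_k(z')+\varepsilon_{\rm sw}.
\end{equation}
Write $F=f_k(z)+f_k(z')$ and let $y_1,\dots,y_{G-1}$ be the interior points. Convexity gives $F+2\sum_jf_k(y_j)\le GF$.

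Under Rule K, pair each of the $2G$ moving edges with its reverse. By Proposition~\ref{prop:switch}(a), their costs sum to $F+2\sum_jf_k(y_j)$. Under Rule S, pair the two edges that end at each interior point, and use the first bound of Proposition~\ref{prop:switch}(b) at the two endpoints. The sum is then larger by at most $G\omega_\nu(r)+2r$.

In both cases the four constant edges add $2F$. Divide by $G+2\ge2/r$ and use $r^2\le2\omega_\nu(r)$ to obtain \eqref{eq:loop}.

\paragraph{Step 4: an earlier sampling law.}
In a block of $3N+1$ integers, the middle $N+1$ contain a probe with probability $(N+1)/(2N+1)\ge1/2$. These events are independent for disjoint blocks. So there is an integer $H>2N$ with $H=O(N\log T)$ such that the segment containing any given edge has fewer than $H-2N$ edges, except with probability $1/T$. Call such a segment \emph{short}.

Let $j=1+\#\{l\ge1:s_l\le\tau_k-H\}$, and define
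\[
        \bar p_k=p_j,\qquad D_k=\sum_{l\ge1:\ \tau_k-H<s_l<\tau_k}\TV(p_l,p_{l+1}).
\]
Suppose edge $\tau_k$ lies in a short segment $i$. If $i\ge1$, then $j\le i$, and both $p_i$ and $p_{i+1}$ are within $D_k$ of $\bar p_k$. Condition on $(U,\beta)$, and integrate out first $z_{i+1}$ and then $z_i$. Since $L_k\in[0,1]$, replacing them by two independent draws from $\bar p_k$ changes the expectation of $L_k(\mathsf e_k)$ by at most that of $2D_k$. If $i=0$, they are already two such draws.

Now condition only on $\beta$, which fixes $\tau_k$. By Step 2, the law of $\bar p_k$ given $U$ depends only on the $U_s$ with $s\le\tau_k-H+N$. The event that the segment has a given short length, with $\tau_k$ at a given position in it, depends only on the remaining $U_s$. It is therefore independent of $\bar p_k$. By stationarity of the probes, its probability does not depend on the position.

Averaging over the position gives $\bar L_k(z,z')$ with $z,z'$ independent draws from $\bar p_k$. This pair is exchangeable, so \eqref{eq:loop} yields
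\begin{equation}\label{eq:slot}
        \E L_k(\mathsf e_k)\le\E\ip{\bar p_k}{f_k}+\varepsilon_{\rm sw}+2\,\E D_k+1/T .
\end{equation}

\paragraph{Step 5: summation.}
Given $\beta$, whether $\tau_k$ is a probe is likewise independent of $\bar p_k$, and has probability $1/(2N+1)$. Also $\beta_k$ is independent of $(U,\tau_k,\bar p_k)$. Hence $\E[I_k\mid\bar p_k]=\alpha$.

When $I_k=1$, the law of the queried point is within $D_k$ of $\bar p_k$. Each term $\TV(p_l,p_{l+1})$ occurs in $D_k$ for at most $H/N$ slots with $I_k=1$. By Step 2,
\[
        \alpha\sum_k\E\bigl[\ip{\bar p_k}{f_k}-f_k(M)\bigr]
        =\E\sum_kI_k\bigl[\ip{\bar p_k}{f_k}-f_k(M)\bigr]
        \le\Bigl(1+\frac HN\Bigr)\mathcal R .
\]
Over all slots, $\TV(p_l,p_{l+1})$ occurs in $D_k$ only until $H$ further edges have been crossed. That waiting time depends only on later decisions and has conditional mean at most $H/\kappa$. So $\E\sum_kD_k\le(H/\kappa)\mathcal R$.

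We have $H/N=O(\log T)$ and $H/\kappa=O(\alpha^{-1}\log T)$. Summing \eqref{eq:slot} therefore gives
\[
        \sum_k\bigl[\E L_k(\mathsf e_k)-f_k(M)\bigr]
        \le\tO(\mathcal R/\alpha)+n\varepsilon_{\rm sw}+1
        =\tO\bigl(\sqrt{n/\alpha}\bigr)+n\varepsilon_{\rm sw}.
\]
Multiplying by the normalization $2\Gamma=\tO(1)$ proves \eqref{eq:goal}. \qed

\end{document}
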